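# Asymptotic Dropping Probability of DBCA in Large Systems with Long Setup Times: A Closed Form and a Phase Transition under an Ample Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadline and Budget Constrained Autoscaling (DBCA) adds virtual servers to always-on legacy equipment and drops jobs that wait too long. Its Markov model can be solved by a numerical recursion, which does not reveal how performance depends on the parameters. We obtain closed-form asymptotics when setups are long and the offered load is at least of the order of the ratio of setup time to service time. Our main result assumes an ample budget, deadlines much longer than services, and a load that exceeds the legacy capacity by at least a square-root margin. It gives the dropping probability, the waiting time and the excess cost with relative error tending to zero. The formula has a phase transition at $\theta^2=4\alpha\mu$, where $\theta$, $\alpha$ and $\mu$ are the abandonment, setup and service rates. As a consequence, tighter deadlines or slower setups can *reduce* the dropping probability by an unbounded, logarithmic factor. For deadlines we find the sharp constant in this regime. A second formula, valid for shorter deadlines, covers every budget and every legacy capacity.

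## 1. Introduction

A mobile operator can supplement legacy equipment with Virtualized Network Function (VNF) instances that run only when needed. An instance takes far longer to start than a request takes to serve, and requests may expire in the meantime. The operator therefore needs to know how many requests autoscaling loses, and at what cost.

Phung-Duc, Ren, Chen and Yu [1] model this tradeoff by a queue with $n_0$ legacy servers and a budget of $k$ instances. The arrival, service, setup and abandonment rates are $\lambda,\mu,\alpha,\theta$. They compute its stationary distribution recursively. In their experiments the dropping probability $P_d$ increases with $\theta$ and decreases with $\alpha$. As the load grows, it rises, falls and rises again.

In this paper we determine $P_d$ asymptotically, along any sequence of systems satisfying

$$\alpha/\mu\to0,\qquad \liminf \lambda\alpha/\mu^2>0,\qquad 0<\theta\le\mu. \tag{A}$$

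The default parameters of [1] have $\alpha/\mu=0.005$ and $0.25\le\lambda\alpha/\mu^2\le1.25$. We take the buffer to be unlimited and write $R=\lambda/\mu$.

Our main result, Theorem 2, assumes in addition that $k=\infty$, $\theta/\mu\to0$ and $\liminf(R-n_0)/\sqrt R>0$. It gives one formula for all relative sizes of $\theta$ and $\alpha$. For example, fix $\zeta=\theta/(2\sqrt{\alpha\mu})$ and let $(R-n_0)/\sqrt R\to\infty$. Then

$$
\sqrt R\,P_d\sim
\begin{cases}
\sqrt{2/\pi}\;\zeta\sqrt{1-\zeta^2}\,\Big(1+e^{-\pi\zeta/\sqrt{1-\zeta^2}}\Big), & \zeta<1,\\[2mm]
\dfrac{4\sqrt{2\pi}\;\zeta\big(\zeta-\sqrt{\zeta^2-1}\big)}{\ln(\mu/\alpha)}, & \zeta\ge1 .
\end{cases}
$$

The order of $P_d$ falls when the mean deadline reaches half the geometric mean of the mean setup and service times. Hence the trends in $\theta$ and $\alpha$ seen in [1] are not general laws.

Theorem 1 treats all $n_0$ and $k$ when $(\theta/\mu)\ln(\mu/\alpha)\to\infty$. It yields the rise, fall and second rise, and identifies the budget beyond which more instances give no first-order benefit.

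Section 2 reviews earlier work, and Section 3 explains the mechanism. Section 4 specifies the model. Section 5 contains the analysis, Section 6 derives the impacts of the parameters, and Section 7 concludes.

## 2. Related Work

Multiserver queues with exponential setups have been solved by recursive renewal reward [4], and by generating functions and matrix methods [5]. Legacy capacity and impatience are treated in [1], [2], [6], [7]. These works give exact computational schemes, and [9] contains a recent survey. For infinitely many servers without deadlines or legacy capacity, Gandhi, Harchol-Balter and Adan [3] found a product form.

Pender and Phung-Duc [8] prove a law of large numbers for a model with setups and abandonment. The losses studied here are mostly invisible on that scale. Square-root asymptotics for abandonment are classical for a fixed server pool [10]. Pang and Stolyar [11] obtain second-order linear dynamics for a different system, with on-demand agents, and impose real eigenvalues as a technical condition. In our model the change from complex to real eigenvalues changes the order of the stationary loss.

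The closest analysis is by Williams, Harchol-Balter and Wang [12], [13]. For deterministic setups without deadlines, they bound the mean delay within a constant factor and propose an approximation containing $\sqrt{\pi R/2}$. We borrow their view of the system as cycling between server shutdown and recovery, and the same constant appears in our shutdown depth. The test function in Lemma 5(iii) is the one behind Lehoczky's drawdown formula [14].

Deadlines create a new difficulty. The mean dynamics may never empty the queue, so the end of a cycle is decided by fluctuations. To our knowledge, neither the transition nor the formulas below were previously known.

## 3. Background

This section gives intuition only. Let $U$ be the offered load minus the number of busy servers, and let $Q$ be the queue length. While jobs wait and the budget does not bind, the mean drifts are

$$U'=-\alpha Q,\qquad Q'=\mu U-(\theta+\alpha)Q.$$

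This is an oscillator damped mainly by deadlines.

Whenever the queue empties, DBCA releases instances until a deficit of order $\sqrt R$ has formed. Each instance that is later restarted costs $\theta/\alpha$ dropped jobs on average. An underdamped queue empties after every half-period, so this cost recurs often. An overdamped queue approaches zero slowly and empties only when noise carries it there. Early drops can thus prevent a larger number of later drops.

## 4. Deadline and Budget Constrained Autoscaling Algorithm

### 4.1 System Model

We use the Markov chain of [1, Section 5]. Let $N=n_0+k\le\infty$. Let $B\le N$ be the number of busy servers, legacy servers included, and $Q$ the number of waiting jobs. If $B<n_0$ then $Q=0$.

| Event | New state | Rate |
|---|---|---|
| Arrival, $B<n_0$ | $(B+1,0)$ | $\lambda$ |
| Arrival, $B\ge n_0$ | $(B,Q+1)$ | $\lambda$ |
| Service or drop, $Q>0$ | $(B,Q-1)$ | $\mu B+\theta Q$ |
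| Service, $Q=0$ | $(B-1,0)$ | $\mu B$ |
| Completed setup (*activation*) | $(B+1,Q-1)$ | $\alpha\min(Q,N-B)$ |

A service completion with $Q=0$ and $B>n_0$ is a *shutdown*.

Since $\theta\le\mu$, the total $B+Q$ is dominated by an $M/M/\infty$ queue with service rate $\theta$. The chain is therefore ergodic with all moments finite, and Dynkin's formula applies to functions of polynomial growth.

The same domination applies with a finite system capacity $K$. For fixed rates, the stationary laws are tight as $K$ grows, with or without $k$, and any limit solves the limiting balance equations. Our results thus also hold for sufficiently large finite $K$, and in Theorem 2 for sufficiently large finite $k$. We do not quantify how large.

### 4.2 Performance Metrics

The dropping probability, the mean time in queue over all jobs, and the mean number of instances running or in setup are

$$P_d=\frac{\theta\,\mathrm EQ}{\lambda},\qquad W_q=\frac{P_d}{\theta},\qquad S=\mathrm E(B-n_0)^++\mathrm E\min(Q,N-B).$$

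## 5. Analytical Model

**Table 1. List of notations**

| Notation | Definition | Meaning |
|---|---|---|
| $\Lambda$ | $\ln(\mu/\alpha)$ | Logarithm of the relative setup time |
| $\zeta$ | $\theta/(2\sqrt{\alpha\mu})$ | Damping ratio |
| $v$ | $\sqrt{2\theta\Lambda/\mu}$ | Deficit at which noise empties the queue |
| $a$ | $(R-n_0)/\sqrt R$ | Deficit with no instance on |
| $b$ | $(R-N)/\sqrt R$ | Deficit with all instances on |

Throughout this section we assume (A) and set $\mu=1$. Inequalities are meant for all sufficiently late members of the sequence. The constants $c,C>0$ do not depend on the member or on the initial state. Put

$$\delta=\lambda^{-1/2}\le C\sqrt\alpha,\qquad u=\delta(\lambda-B),\qquad q=\delta Q,\qquad x=q-u,$$

$$m=\min(q,u-b),\qquad s=\theta+\alpha,\qquad d=\sqrt\lambda\,P_d=\theta\,\mathrm Eq .$$

Let $\mathcal L$ be the generator and $\|\cdot\|$ the stationary $L^2$ norm. When $Q>0$, the variable $q$ steps up at rate $\delta^{-2}$ and down at rate $\delta^{-2}-(u-\theta q-\alpha m)/\delta$. Let $\sigma$ be the time until $Q=0$. Up to time $\sigma$, the deficit $u$ does not increase.

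### 5.1 Balance Equations and Two Test Functions

**Lemma 1.** *In stationarity,*

$$d=\mathrm Eu,\qquad \theta\|q\|^2\le \mathrm E[qu]+1,\qquad \theta\|q\|\le a^++\sqrt\theta,\qquad \|u\|\le2\|q\|+1.$$

*Moreover, for every $t\le\infty$,*

$$\delta\,\mathrm E[B;\,Q=0,B>n_0,u<t]\le\alpha\,\mathrm E[m;\,u<t+\delta].\tag{1}$$

*Proof.* In every state $\mathcal Lx=u-\theta q$, which gives the first identity. The mean jump rate of $q$ is at most $2\lambda$, so $\mathrm E\mathcal Lq^2=0$ gives the second statement. The third follows because $u\le a$ when $Q>0$.

From $\mathrm E\mathcal Lx^2=0$ we get $\|x\|^2=(1-\theta)\mathrm E[xq]+1$. Hence $\|x\|\le\|q\|+1$, which gives the fourth. Finally, shutdowns from level $B=i+1>n_0$ balance activations from level $i$. Summing over levels proves (1). ∎

**Lemma 2.** *Fix $0<\gamma<1$ and let $w>0$.*

*(i) Put $\beta(q)=(w-sq)^+$ and $p(q)=\exp\{\gamma(\beta(q)^2-w^2)/(2s)\}$. On $\{Q>0,\,u\ge w\}$,*

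$$\mathcal Lp\le\big(2s-\gamma(1-\gamma)\beta^2\big)p\le C_\gamma s\,e^{-\gamma w^2/(2s)}.$$

*(ii) If $w\delta\to0$, there is an increasing concave function $\tau(q)$ with $\tau(0)=0$ and $\mathcal L\tau\le-1$ on $\{Q>0,\,u\le w\}$. It satisfies*

$$\frac{\tau(\delta)}{\delta}\le \frac{C_\gamma}{\sqrt\theta}\,e^{w^2/(2\gamma\theta)},\qquad \tau(q)\le \frac q{\sqrt\theta}+\frac{C_\gamma}{\theta}\,e^{w^2/(2\gamma\theta)}.$$

*Proof.* (i) Let $z=\beta\delta\in[0,1]$ and $\epsilon=s\delta^2/2$. Then $p(q\pm\delta)/p(q)\le e^{\mp\gamma z+\epsilon}$. If $\beta>0$, the down rate is at most $\delta^{-2}(1-z)$. Also

$$e^{-\gamma z}+(1-z)e^{\gamma z}-(2-z)=(e^{\gamma z}-1)(1-z-e^{-\gamma z})\le-\gamma(1-\gamma)z^2 .$$

Since $p$ is nonincreasing, $\mathcal Lp/p\le\delta^{-2}[2(e^\epsilon-1)-\gamma(1-\gamma)z^2]$. This gives the first inequality.

If $\beta=0$, only a down step with $sq<w+s\delta$ changes $p$. Its rate is at most $\delta^{-2}+s$, so $\mathcal Lp\le2sp$. For the second inequality, note that the middle expression is positive only when $\gamma\beta^2/(2s)<1/(1-\gamma)$.

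(ii) Define

$$\rho_l=\frac{\lambda}{\lambda-w/\delta+\theta l},\qquad t_j=\frac1\lambda\sum_{n\ge j}\prod_{l=j}^n\rho_l,\qquad \tau(j\delta)=t_1+\dots+t_j.$$

The $t_j$ decrease and satisfy $(\lambda/\rho_j)t_j-\lambda t_{j+1}=1$. The down rate at $Q=j$ is at least $\lambda/\rho_j$, so $\mathcal L\tau\le-1$.

Write $z=w/\sqrt\theta$. Since $\ln\rho_l\le\rho_l-1$, every product above is at most $\Pi=\exp\{z^2/(2(1-w\delta))\}$. For $l\ge l_1=(z+1)/(\delta\sqrt\theta)$ we have $\rho_l\le(1+\delta\sqrt\theta)^{-1}$. Hence $t_1\le(z+2)\Pi\delta/\sqrt\theta$, and $t_j\le\delta/\sqrt\theta$ for $j\ge l_1$. It follows that $\tau(q)\le l_1t_1+q/\sqrt\theta$. The polynomial factors in $z$ are absorbed into the exponential. ∎

Let the chain start at $(u_0,q_0)$. Optional stopping in Lemma 2 gives

$$\mathrm P(u(\sigma)\ge w)\le e^{-\gamma w\min(q_0,\,w/s)/2}+C_\gamma s\,\mathrm E\sigma\;e^{-\gamma w^2/(2s)},\tag{2}$$

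$$\mathrm E\sigma\le q_0/\sqrt\theta+C_\gamma\theta^{-1}e^{w^2/(2\gamma\theta)}\qquad\text{if }u_0\le w\text{ and }w\delta\to0.\tag{3}$$

When no value is specified, we use these with $\gamma=1/2$.

### 5.2 Short Deadlines and Arbitrary Budgets

**Lemma 3.** *If $\liminf\min(a,v)>0$ and $\|q\|=O(\Lambda)$, then $d\ge(1-o(1))\min(a,v)$.*

*Proof.* Fix a small $\varepsilon>0$. Put $w_0=\min(a,v)$, and take $\tau$ from Lemma 2 with $w=(1-\varepsilon)w_0$ and $\gamma=1-\varepsilon$. Since $1/\theta=O(\Lambda)$,

$$\tau':=\tau(\delta)/\delta\le C\sqrt\Lambda\,\alpha^{\varepsilon-1}.$$

Let $\chi(u)$ equal 1 for $u\le(1-2\varepsilon)w_0$, equal 0 for $u\ge w$, and be linear in between. Concavity gives $\tau(q)\le\tau'q$. Therefore, on $\{Q>0\}$,

$$\mathcal L(\chi\tau)\le-\chi+\alpha\tau'q^2/(\varepsilon w_0).$$

On $\{Q=0\}$ we have $\mathcal L(\chi\tau)=\lambda\delta\tau'\chi$. Where $\chi>0$, both $B>n_0$ and $B\ge\lambda/2$. So (1) gives $\lambda\delta\,\mathrm E[\chi;Q=0]\le2\alpha\|q\|$. Taking stationary expectations,

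$$\mathrm E\chi\le2\alpha(\delta+\tau')\|q\|+\alpha\tau'\|q\|^2/(\varepsilon w_0)=O(\alpha^{\varepsilon/2}).$$

Finally, $d=\mathrm Eu\ge(1-2\varepsilon)w_0-(v+\|u\|)\sqrt{\mathrm E\chi}$. The last term tends to zero by Lemma 1. ∎

**Lemma 4.** *If $v\to\infty$, then for each $0<\varepsilon<1$,*

$$d\le\theta\|q\|\le\max\{b,(1+\varepsilon)v\}+C.$$

*Proof.* Take $p$ from Lemma 2 with threshold $w_1=(1+\varepsilon)v$ and $\gamma=1/(1+\varepsilon)$. Here $\theta/s\to1$. On $\{Q>0,u\ge w_1\}$ we thus have $\mathcal Lp\le o(\alpha)$, and $\mathcal Lp\le0$ if $q\le1$. Put

$$w=\max(b+1,w_1),\qquad \varphi(u)=(e^{u-w}-1)^+,\qquad f=\varphi(\min(u,a))\,(1+p(q)).$$

Suppose $Q>0$. We have $\varphi(u-\delta)\le e^{-\delta}\varphi(u)$, and $m\ge\min(q,1)$ wherever $\varphi>0$. Hence

$$\mathcal Lf\le\varphi(u)(\mathcal Lp-\alpha m/2)\le-\alpha m\varphi(u)/4.$$

If $Q=0$ and $B\le n_0$, then $\mathcal Lf\le0$. If $Q=0$ and $B>n_0$, then $p(\delta)\le1-w_1\delta/8$ gives

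$$\mathcal Lf\le-\lambda\delta w_1\varphi(u)/8+4\delta B(\varphi(u)+1).$$

This is nonpositive for $u\ge w+1$ and at most $11\delta B$ otherwise. By stationarity and (1),

$$\mathrm E[m\varphi(u)]\le44M,\qquad M:=\mathrm E[m;\,u\le w+2]\le\min(\|q\|,\,w+2-b).$$

Split the event $\{u\ge w+2\}$ into two parts. The part where $m=q$ contributes at most $44\|q\|$ to $\mathrm E[q(u-w)]$.

On the other part $m=u-b\ge w+2-b$, so that part contributes at most 44 to $\mathrm E\varphi(u)$. Since $(u-w)^2\le2\varphi(u)$, Cauchy–Schwarz bounds its contribution to $\mathrm E[q(u-w)]$ by $10\|q\|$.

Thus $\mathrm E[qu]\le(w+56)\|q\|$, and Lemma 1 completes the proof. ∎

**Theorem 1.** *Assume (A) and $(\theta/\mu)\ln(\mu/\alpha)\to\infty$. Put $\Delta=\sqrt{2\lambda\theta\ln(\mu/\alpha)}$. Then, uniformly in $n_0\ge0$ and $0\le k\le\infty$,*

$$\lambda P_d=\max\Big\{\lambda-N\mu,\ \min\big((\lambda-n_0\mu)^+,\Delta\big)\Big\}+o(\Delta).\tag{4}$$

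*Proof.* The claim is $d=\max\{b,\min(a^+,v)\}+o(v)$. We always have $d\ge b^+$. If $b\ge v$, Lemma 4 gives the matching upper bound.

If $b<v$, the target is $\min(a^+,v)$, because $b\le a$. Lemmas 1 and 4 give the upper bound, and also $\|q\|=O(v/\theta)=O(\Lambda)$. The lower bound is trivial if $a\le1$ and follows from Lemma 3 otherwise. The sequence was arbitrary, so the error is uniform. ∎

### 5.3 Cycles and the Scale-in Phase

For the rest of Section 5, let $k=\infty$, $\theta\to0$ and $\liminf a>0$. Passing to a subsequence, assume that $a,v,\zeta$ have limits $a_\infty,v_\infty,\zeta_\infty\in[0,\infty]$. Until the proof of Theorem 2 we also assume $v_\infty<a_\infty$. Then $1/s\ge c\Lambda$.

Define the decay rate, the frequency and a logarithmic scale by

$$r=\tfrac12\Big(s-\sqrt{(s^2-4\alpha)^+}\Big),\qquad \omega=\tfrac12\sqrt{(4\alpha-s^2)^+},\qquad \ell=\ln(1/v).$$

There are three cases, each with its own time scale $T$. We read $\pi/0$ as $\infty$.

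| Case | Condition | $T$ |
|---|---|---|
| I | $\zeta_\infty<1$ | $\pi/\omega$ |
| II | $\zeta_\infty\ge1$ and $v_\infty=0$ | $\min(\pi/\omega,\ \ell/r)$ |
| III | $0<v_\infty<a_\infty$ | $1/r$ |

We will use the following elementary facts.

- In all cases, $r\le\min(s/2,\sqrt\alpha,2\alpha/s)$, $T\ge\alpha^{-1/2}$ and $\alpha T\to0$.
- In Cases II and III, $s\sim\theta\ge\sqrt\alpha$, $rs\ge c\alpha$ and $\omega/r\to0$.
- In Case II, $\ell\le\Lambda$, and hence $\delta+\alpha T\le Cv^2$.

Fix a level $h\in\delta\mathbb N$. A *cycle* starts with $Q=0$ and $u=Z\in(-1,a]$. It has three phases.

1. *Scale-in* lasts until $q=h$ or $u\le-2$. Its duration is $\eta$, and it ends with $u=X\in[-3,a]$.
2. *Scale-out* lasts until $Q=0$. Its duration is $\sigma$, and it ends with $u=Y\le X$.
3. *Release* lasts until $u>-1$. Its duration is $\eta'$, possibly zero.

Let $J$ and $J'$ be $\delta$ times the numbers of activations in phases 1 and 3. The corresponding quantity for phase 2 is $X-Y$. The next starting point $Z'$ satisfies $(Z')^+=Y^+$.

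The starting points form a finite Markov chain. Under the stationary law of one of its recurrent classes, the ergodic theorem gives

$$\alpha\,\mathrm Eq=\frac{\mathrm E[J+X-Y+J']}{\mathrm E[\eta+\sigma+\eta']}.\tag{5}$$

During phase 3 we have $x\ge0$, $\mathcal Lx\le-1$ and $\mathcal Lq^2\le2-q$. Therefore

$$\mathrm E[\eta'\mid Y]\le|Y|,\qquad \mathrm E[J'\mid Y]\le2\alpha|Y|.\tag{6}$$

**Lemma 5.** *One can choose $h\to\infty$ with $sh^2\to0$ so that the following hold for a given starting point $Z$.*

*(i) $\mathrm E\eta\le o(\alpha^{-1/2})(1+Z^2)$ and $\mathrm EJ\le o(1)(1+Z^2)$, uniformly in $Z$.*

*(ii) $\mathrm EX^2\le(2+o(1))(Z^+)^2+C$, uniformly in $Z$.*

*(iii) If $Z\to z_0<\infty$, then $X$ converges in law to $\min\{a_\infty,\sqrt{(z_0^+)^2+2\mathcal E}\}$, where $\mathcal E$ is a unit exponential variable.*

*Proof.* (i) First keep $h\ge1$ fixed, up to rounding to the lattice. Before $\eta$,

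$$\mathcal Lx^2=2x(u-\theta q)+2+\delta(\theta q-u)\le-x^2+Ch^2.$$

This is at most $-1$ outside a set $\{|x|\le M_h\}$.

The total $B+Q$ dominates an $M/M/\infty$ queue with unit service rate. By the central limit theorem, from any state of that set we have $x\ge h+2$ one time unit later with probability at least $c_h>0$. This event forces phase 1 to have ended. So the expected time spent in the set before $\eta$ is at most $1/c_h$.

Dynkin's formula now gives $\mathrm E\eta\le C_h(1+Z^2)$. Also $\mathrm EJ\le\alpha h\,\mathrm E\eta$. Thus (i) holds if $h$ grows slowly enough.

(ii) Let $f=e^u(1+2e^{-2q})$, and suppose $3\le u<a$ and $q<h$. Then

$$\mathcal Lf\le2e^{u-2q}\,[5-2(u-sq)]\le0\quad\text{if }Q>0,$$

$$\mathcal Lf\le\lambda e^u\,[2(e^{-2\delta}-1)+3(e^\delta-1)]\le0\quad\text{if }Q=0.$$

Start an attempt when $u\ge4$, end it when $u<3$, and repeat. At most $1+J$ attempts start before $\eta$. By optional stopping, each reaches a given level $z\le a$ with conditional probability at most $3e^{Z^++5-z}$. Hence $\mathrm P(X\ge Z^++t)\le C(1+\mathrm EJ)e^{-t}$ for $t\ge5$. Together with (i), this proves (ii).

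(iii) Fix $h$ again, and let $Z<z<a_\infty$ with $z$ fixed. Define

$$\psi(u)=\Big(\int_0^he^{-ut}dt\Big)^{-1},\qquad f(u,q)=e^{-\int_u^z\psi}\;\psi(u)\int_q^he^{-ut}dt .$$

Then $f_{qq}+uf_q=0$, $f(u,h)=0$ and $f(z,0)=1$. At $q=0$ we have $f_u+f_q=0$.

Stop at $\eta$ or when $u\ge z$. Taylor expansion gives $\mathcal Lf=O(\delta+s)$ for $Q>0$ and $\mathcal Lf=O(1)$ for $Q=0$, with constants depending on $h$ and $z$. While $Q=0$, shutdowns occur at rate at least $\lambda/2$, and there are at most $(z+2+J)/\delta$ of them. So the expected time with $Q=0$ is $O(\delta)$. Stopping at $u\le-2$ requires $J\ge1$, which has probability $o(1)$. Thus, uniformly in $Z<z$,

$$\mathrm P(u\text{ reaches }z\text{ before }\eta)=e^{-\int_Z^z\psi}+o(1).$$

Now $|\psi(u)-u^+|\le1/h$. By a diagonal choice over rational $z$, for slowly growing $h$ this probability tends to $\exp\{-[(z^+)^2-(z_0^+)^2]/2\}$. Finally, $X$ is within $J$ of the maximum of $\min(u,a)$ over phase 1. ∎

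### 5.4 The Scale-out Phase

Write $\xi=(u,q)$ and $|\xi|^2=u^2+\alpha q^2$. Let $\bar\xi=(\bar u,\bar q)$ solve

$$\bar u'=-\alpha\bar q,\qquad \bar q'=\bar u-s\bar q$$

from the same initial state $\xi_0=(u_0,q_0)$. The norm $|\bar\xi|$ does not increase. If $\omega>0$,

$$
\begin{aligned}
\bar q(t)&=e^{-rt}\Big(q_0\cos\omega t+\frac{u_0-rq_0}{\omega}\sin\omega t\Big),\\
\bar u(t)&=e^{-rt}\Big(u_0\cos\omega t+\frac{ru_0-\alpha q_0}{\omega}\sin\omega t\Big).
\end{aligned}\tag{7}
$$

While $Q>0$, the quadratic variations of $u$ and $q$ grow at the mean rates $\Gamma_u=\alpha\delta q$ and $\Gamma_q=2+\delta(sq-u)$.

**Lemma 6.** *For every stopping time $\sigma'\le\sigma$,*

$$\mathrm E|\xi(\sigma')-\bar\xi(\sigma')|^2\le6\delta|\xi_0|+\delta^2+4\alpha\,\mathrm E\sigma'.$$

*Proof.* Let $D=\xi-\bar\xi$. The drift of $|D|^2$ is

$$-2\alpha s(q-\bar q)^2+\Gamma_u+\alpha\Gamma_q\le2\alpha-\delta\mathcal Lu-\alpha\delta\mathcal Lq.$$

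For bounded $\sigma'$, evaluating $D$ at $\sigma'$, this gives

$$\mathrm E|D|^2\le2\alpha\mathrm E\sigma'+\delta\,\mathrm E[u_0-u(\sigma')]+\alpha\delta q_0\le2\alpha\mathrm E\sigma'+3\delta|\xi_0|+\delta\,\mathrm E|D|.$$

Use $2\delta|D|\le\delta^2+|D|^2$. Fatou's lemma extends the result to unbounded $\sigma'$. ∎

**Lemma 7.** *The following hold from any initial state.*

*(i) In Cases II and III, fix $0<\varepsilon\le1/4$ and let $C_\varepsilon\le z\le\sqrt\Lambda$. Then $\sigma=\sigma_1+\sigma_2$, where*

$$\mathrm P(\sigma_1>t)\le\frac{C|\xi_0|^2}{z^2\theta}\,e^{-2(1-2\varepsilon)rt},\qquad \mathrm E\sigma_2\le\alpha^{-1/2}e^{C_\varepsilon z^2}.$$

*(ii) If $\omega>0$, then $\mathrm E(\omega\sigma)^2\le C$.*

*Proof.* (i) Put $y=u-rq$. For $Q>0$,

$$\mathcal Ly=-ry-\omega^2q,\qquad \mathcal Lq=y-(s-r)q.\tag{8}$$

Let $V=y^2+\varepsilon^2rs\,q^2$. Then $c_\varepsilon|\xi|^2\le V\le C|\xi|^2$. Since $\omega^2\le\varepsilon^2rs$ and $s-r\ge s/2\ge r$, the first-order part of $\mathcal LV$ satisfies

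$$-2ry^2-2(s-r)\varepsilon^2rs\,q^2+2(\varepsilon^2rs-\omega^2)yq\le-2(1-\varepsilon)rV.\tag{9}$$

The quadratic variation adds at most

$$2\Gamma_u+Crs\,\Gamma_q\le C_\varepsilon rs(1+\sqrt V),$$

where we used $\alpha\le Crs$ and $\delta\le C\sqrt\alpha$. For large $z$, this is at most $2\varepsilon rV$ on $\{V\ge z^2\theta\}$.

Let $\sigma_1$ be the first time that $V<z^2\theta$ or $Q=0$. Up to $\sigma_1$, the process $e^{2(1-2\varepsilon)rt}V$ is a supermartingale. This proves the tail bound. If $\sigma_1<\sigma$, then $|\xi(\sigma_1)|\le w:=C_\varepsilon z\sqrt\theta$. Apply (3) with $q_0\le w/\sqrt\alpha$ and $\theta\ge\sqrt\alpha$ to bound the remaining time $\sigma_2$.

(ii) We are in Case I or II. By the Markov property, it suffices to show $\mathrm P(\sigma\le C/\omega)\ge c$ from every state. Put $\nu=\sqrt\alpha/\omega\ge1$. By (7), there is $t_1\le2\pi/\omega$ with

$$\sqrt\alpha\,\bar q(t_1)\le-e^{-2\pi\nu}|\xi_0|/2.$$

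Lemma 6 at time $\sigma\wedge t_1$ gives $\mathrm P(\sigma>t_1)\le1/2$ whenever $|\xi_0|\ge\alpha^{1/4}e^{C_0\nu}$, for a large constant $C_0$.

Now let $|\xi_0|$ be smaller than this. In Case II, part (i) with fixed $\varepsilon$ and $z$ gives $\mathrm E\sigma\le C\nu/\sqrt\alpha=C/\omega$.

In Case I, $\nu$ is bounded, so $u_0\le C\alpha^{1/4}$ and $q_0\le C\alpha^{-1/4}$. Until $\sigma$, the process $q$ is dominated by a walk with steps $\pm\delta$ at rates $\lambda$ and $\lambda-C\alpha^{1/4}/\delta$. At time $\alpha^{-1/2}$, this walk has mean $O(\alpha^{-1/4})$ and standard deviation of order $\alpha^{-1/4}$. By the central limit theorem it is then negative with probability at least $c$. ∎

**Lemma 8.** *Consider phase 2, given its starting state.*

*(i) $\mathrm E\sigma\le CT(1+|X|)$. If instead $X$ is random with bounded second moment, then $\sigma/T$ is uniformly integrable along the sequence.*

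*(ii) $\mathrm EY^2\le C(1+X^2)$ and $\mathrm E(Y^+)^2\le C+X^2/3$.*

*(iii) If $X\to x_0\in(0,\infty)$, then the following hold up to errors tending to zero in probability.*

| Case | $\sigma/T$ | $Y$ |
|---|---|---|
| I | $1$ | $-x_0e^{-\pi r/\omega}$ |
| II | $1$ | $0$ |
| III | $(\ln(x_0/v_\infty))^+$ | $\min(x_0,v_\infty)$ |

*Proof.* (i) Note that $|\xi_0|\le1+|X|$. When $T=\pi/\omega$, use Lemma 7(ii).

In Case II, apply Lemma 7(i) with $z^2=\ln(\zeta\ell)/\sqrt{\ln\ell}$, which tends to infinity and is at most $\Lambda$. Since $1/r\ge\zeta/\sqrt\alpha$,

$$\mathrm E\sigma_2\le\sqrt{\zeta\ell/\alpha}=o(\ell/r).$$

We also have $z^2\theta/v^2=z^2/(2\Lambda)\ge1/(20\ell)$. Indeed, if $\zeta\ge\alpha^{-1/4}$ then $z^2\ge\Lambda/(4\sqrt{\ln\ell})$, and otherwise $\ell\ge\Lambda/10$. Therefore

$$\mathrm P(\sigma_1>t)\le C(1+X^2)\,\ell\, e^{2\ell-2(1-2\varepsilon)rt}.$$

For small $\varepsilon$ it follows that

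$$\mathrm E\big(\sigma-(1+3\varepsilon)\ell/r\big)^+\le o(\ell/r)(1+|X|).\tag{10}$$

In Case III, take $\varepsilon=1/4$ and $z^2=c\Lambda$ with $c$ small. Then $\mathrm E\sigma_2\le\alpha^{-3/4}=o(1/r)$ and $\mathrm P(r\sigma_1>t)\le C(1+X^2)e^{-t}$. These bounds prove (i).

(ii) Lemma 6 and (i) give, for every stopping time $\sigma'\le\sigma$,

$$\mathrm E|\xi(\sigma')-\bar\xi(\sigma')|^2\le C(\delta+\alpha T)(1+|X|).\tag{11}$$

This implies the first bound. For $X>0$ we have $q_0=h$. If $X$ exceeds a large constant, (2) and $1/s\ge c\Lambda$ give

$$\mathrm P(Y\ge X/2)\le e^{-Xh/8}+C\alpha^{-1}(1+X)e^{-X^2/(16s)}=o(1),$$

uniformly in $X$. Since $Y\le X$, the second bound follows.

(iii) Fix a small $\varepsilon>0$. The right side of (11) tends to zero.

*Case I.* By (2) with $w=\varepsilon$, we have $\mathrm P(Y\ge\varepsilon)\to0$. Thus $Y^+\to0$ in probability. By (7), $\max(\bar u,\sqrt\alpha\bar q)$ is bounded below by a positive constant on $[0,(1-\varepsilon)T]$. So (11) shows that $\sigma$ lies in this interval with probability $o(1)$.

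Also $\sqrt\alpha\,\bar q((1+\varepsilon)T)\le-c$, so (11) gives $\mathrm P(\sigma>(1+\varepsilon)T)\to0$. The limit of $Y$ follows from $\bar u(T)=-Xe^{-\pi r/\omega}$.

*Case II, upper bound.* Here the error in (11) is $O(v^2)$. If $T\ge(1-\varepsilon)\ell/r$, use (10). Otherwise $T=\pi/\omega$, and (7) gives $\sqrt\alpha\,\bar q((1+\varepsilon)T)\le-cv^{1-\varepsilon^2}$, so (11) applies. In both situations $\sigma\le(1+O(\varepsilon))T$ with probability tending to one.

*Case II, lower bound.* For $t\le(1-\varepsilon)T$,

$$\bar u(t)\ge\tfrac12x_0e^{-rt}\ge\tfrac12x_0v^{1-\varepsilon}.$$

For $\omega>0$, this follows from (7) and $r/\omega\to\infty$. For $\omega=0$, the system (8) gives $\bar q\ge0$ and $\bar u-r\bar q=(X-rh)e^{-rt}$. By (11), it therefore suffices to show $\mathrm P(Y\ge w)\to0$ for $w=x_0v^{1-\varepsilon}/4$.

First, (2) gives $\mathrm P(Y\ge x_0/2)\to0$. The mean decrease of $u$ while $q<1/v$ is at most $\alpha\mathrm E\sigma/v=O(v)$. Hence, with probability tending to one, $q\ge1/v$ at some time before $\sigma$. Applying (2) from the first such time,

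$$\mathrm P(Y\ge w)\le o(1)+e^{-w/(4v)}+C\alpha^{-1}e^{-w^2/(4s)}.$$

This tends to zero because $w/v\to\infty$ and $v^2/s\sim2\Lambda$.

Thus $\sigma/T\to1$. Since $rT\to\infty$, inequality (9) gives $|\bar\xi(\sigma)|\to0$. Hence $Y\to0$.

*Case III.* Here $\omega=0$ and $r/s\to0$. By (8), $\bar u(t)=x_0e^{-rt}+o(1)$ uniformly in $t$. By (11), for any stopping time $\sigma'\le\sigma$,

$$u(\sigma')-x_0e^{-r\sigma'}\to0\quad\text{in probability}.\tag{12}$$

Inequality (2) with $w=(1+\varepsilon)v$ and $\gamma=1/(1+\varepsilon)$ gives $\mathrm P(Y\ge(1+\varepsilon)v)\to0$.

Let $\sigma'$ be the first time that $u\le(1-\varepsilon)v$ or $Q=0$. By (11), $\mathrm Eq(\sigma')\le C/\sqrt\alpha$. Then (3) with $\gamma=1-\varepsilon$ yields

$$\mathrm E(\sigma-\sigma')\le C(\alpha\theta)^{-1/2}+C\theta^{-1}\alpha^{\varepsilon-1}=o(1/r).$$

By (12), $Y-u(\sigma')\to0$ in probability. Moreover $u(\sigma')\ge\min\{X,(1-\varepsilon)v-\delta\}$. Hence $Y\to\min(x_0,v_\infty)$, and (12) gives the limit of $r\sigma$. ∎

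### 5.5 The Closed Form

Define $g(\zeta)=0$ for $\zeta\ge1$, and

$$g(\zeta)=\frac2\pi\,\zeta\sqrt{1-\zeta^2}\,\Big(1+e^{-\pi\zeta/\sqrt{1-\zeta^2}}\Big)\qquad\text{for }\zeta<1.$$

Define also

$$\kappa(\zeta)=2\zeta\Big(\zeta-\sqrt{(\zeta^2-1)^+}\Big),\qquad I(a)=\int_0^ae^{-t^2/2}dt,$$

$$\Psi(v,a)=\frac{\int_v^ae^{-t^2/2}\,dt}{\int_v^at^{-1}e^{-t^2/2}\,dt}\quad\text{for }v<a,\qquad \Psi(v,a)=a\quad\text{for }v\ge a.$$

**Theorem 2.** *Assume (A), $k=\infty$, $\theta/\mu\to0$ and $\liminf a>0$. Then*

$$\boxed{\;P_d\sim\frac1{\sqrt R}\,\max\big\{g(\zeta)I(a),\ \kappa(\zeta)\Psi(v,a)\big\}\;}\tag{13}$$

*Moreover, $W_q=P_d/\theta$ and $S-(R-n_0)\sim\lambda P_d/\theta$.*

*Proof.* It suffices to prove the claims along a further subsequence of every subsequence.

Suppose first that $v_\infty\ge a_\infty$. Then $\zeta\to\infty$, so $g=0$ and $\kappa\to1$. If $v<a$, comparison with an exponential density gives $v\le\Psi\le\min(a,v+1/v)$. Hence $\Psi\sim\min(a,v)$.

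Lemma 1, together with Lemma 4 when $v\to\infty$, gives $d\le\theta\|q\|\le(1+o(1))\min(a,v)$. In particular $\|q\|=O(\Lambda)$, and Lemma 3 gives the matching lower bound.

Now suppose $v_\infty<a_\infty$, and let the cycles be stationary. Then $Z^+$ and $Y^+$ have the same law. Lemmas 5(ii) and 8(ii) give

$$\mathrm EX^2\le(2/3+o(1))\,\mathrm EX^2+C.$$

Thus $X$, $Y$ and $Z$ are bounded in $L^2$. By (5), (6) and Lemma 5(i),

$$d=\frac{\theta}{\alpha T}\cdot\frac{\mathrm E[X-Y]+o(1)}{\mathrm E[\sigma/T]+o(1)}.\tag{14}$$

Both $X-Y$ and $\sigma/T$ are uniformly integrable. Take a subsequence along which $Z$ converges in law to some $Z_\infty$. By Lemma 5(iii), $X$ converges in law to

$$X_\infty=\min\Big\{a_\infty,\sqrt{(Z_\infty^+)^2+2\mathcal E}\Big\}>0,$$

with $\mathcal E$ independent of $Z_\infty$. We can therefore apply Lemma 8(iii).

In Cases I and II, $Y^+\to0$. Hence $Z_\infty^+=0$ and $\mathrm EX_\infty=I(a_\infty)$. In both cases $\Psi(v,a)\sim I(a)/\ell$.

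*Case I.* Equation (14) gives

$$d\sim\frac{\theta\omega}{\pi\alpha}\big(1+e^{-\pi r/\omega}\big)I(a)\sim g(\zeta)I(a).$$

The other term of (13) is $O(\zeta^2/\ell)=o(g(\zeta))$.

*Case II.* Equation (14) gives

$$d\sim I(a)\max\Big\{\frac{\theta\omega}{\pi\alpha},\frac{\theta r}{\alpha\ell}\Big\}.$$

Since $s/(2\sqrt\alpha)=\zeta+\sqrt\alpha/2$, we have $\theta r/\alpha\sim\kappa(\zeta)$ and $\theta\omega/(\pi\alpha)=(1+o(1))g(\zeta)+O(\alpha^{1/4})$. The last error is $o(1/\ell)$, so (13) follows.

*Case III.* Stationarity says that $Z_\infty^+$ has the law of $\min\{v_\infty,\sqrt{(Z_\infty^+)^2+2\mathcal E}\}$. Hence $Z_\infty^+\le v_\infty$. That minimum is at least $Z_\infty^+$, and strictly larger unless $Z_\infty^+=v_\infty$. So $Z_\infty^+=v_\infty$ almost surely.

It follows that $\mathrm P(X_\infty>t)=e^{(v_\infty^2-t^2)/2}$ for $v_\infty<t<a_\infty$. Since $\theta r/\alpha\to1$,

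$$d\to\frac{\mathrm E[X_\infty-v_\infty]}{\mathrm E\ln(X_\infty/v_\infty)}=\Psi(v_\infty,a_\infty).$$

Here $g=0$ and $\kappa\to1$, so (13) is proved in all cases.

For the cost, flow balance gives

$$S-(\lambda-n_0)=(1-\theta)\mathrm EQ+\mathrm E(n_0-B)^+.$$

Below $n_0$, the probabilities of $B$ decay downwards with ratio at most $n_0/\lambda$. Thus $\mathrm E(n_0-B)^+\le\sqrt\lambda/a$. By (13), $\mathrm EQ/\sqrt\lambda=d/\theta\to\infty$. Hence $S-(\lambda-n_0)\sim\mathrm EQ$. ∎

*Remark.* When $\zeta\to0$ and $a\to\infty$, (13) gives $\mathrm EQ\sim\sqrt{2\lambda/(\pi\alpha)}$. This agrees with the product form of [3] for the model without deadlines or legacy servers.

## 6. Impacts of the Parameters

The results of this section follow from Theorems 1 and 2. No simulation is used.

### 6.1 Impacts of Arrival Rate $\lambda$

Under the hypotheses of Theorem 1, the leading expression for $P_d$ has four successive branches as $\lambda$ grows:

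$$0,\qquad 1-\frac{n_0\mu}{\lambda},\qquad \sqrt{\frac{2\theta\ln(\mu/\alpha)}{\lambda}},\qquad 1-\frac{N\mu}{\lambda}.$$

The changes occur at $\lambda=n_0\mu$, at $\lambda-\Delta=n_0\mu$ and at $\lambda-\Delta=N\mu$. This is the pattern observed in [1]. On the second branch, the instances have no first-order effect on dropping.

### 6.2 Impacts of the Number of VNF Instances $k$

Under the same hypotheses, put

$$k^*=\big\lceil(\lambda-\Delta)/\mu-n_0\big\rceil^+.$$

Below $k^*$, each further instance lowers the leading expression in (4) by $\mu$, up to rounding. All budgets $k\ge k^*$ give the same dropping rate up to $o(\Delta)$.

### 6.3 Impacts of Abandonment Rate $\theta$

For a fixed server pool, raising $\theta$ stochastically reduces the number of jobs present and so cannot reduce $P_d$. Under DBCA it can, and (13) determines by how much. Let $g^*=\max g\approx0.336$, attained at $\zeta^*\approx0.64$.

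**Corollary 1.** *Consider two sequences that satisfy the hypotheses of Theorem 2 and differ only in their abandonment rates $\theta<\theta'$. Then*

$$\frac{P_d(\theta)}{P_d(\theta')}\le\Big(\frac{g^*}{4}+o(1)\Big)\ln\frac\mu\alpha .$$

*Asymptotic equality holds for $\zeta=\zeta^*$ and $\zeta'=\ln(\mu/\alpha)$.*

*Proof.* Pass to a subsequence along which $\zeta'$ has a limit. If the limit is below 1, both probabilities are governed by $g$, and the ratio is $O(\zeta/\zeta')=O(1)$.

Otherwise $\kappa(\zeta')\ge1-o(1)$ and $v'\ge(\alpha/\mu)^{1/4}$. The function $\Psi$ is a conditional mean and is nondecreasing in $v$. Therefore

$$\kappa(\zeta')\Psi(v',a)\ge(4-o(1))\,I(a)/\Lambda.$$

In the numerator, $g(\zeta)I(a)\le g^*I(a)$ and $\kappa(\zeta)\Psi(v,a)\le2\Psi(v',a)$. This proves the bound.

For $\zeta'=\Lambda$ we have $g(\zeta')=0$, $\kappa(\zeta')\to1$ and $\ln(1/v')\sim\Lambda/4$. This gives equality. ∎

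In the extremal example, Theorem 2 shows that the shorter deadline also reduces $W_q$ and the excess cost $S-(R-n_0)$ by unbounded factors.

### 6.4 Impacts of Setup Rate $\alpha$

**Corollary 2.** *Under the hypotheses of Theorem 2, raise $\alpha$ from $\theta^2/(4\mu)$ to $\theta^2/\mu$ and keep all other parameters unchanged. Then $P_d$, $W_q$ and $S-(R-n_0)$ are each multiplied by $(g(1/2)/8+o(1))\ln(\mu/\alpha)$, which tends to infinity.*

*Proof.* The slower setup has $\zeta=1$, so $\sqrt R\,P_d\sim8I(a)/\Lambda$. The faster setup has $\zeta=1/2$, so $\sqrt R\,P_d\sim g(1/2)I(a)$. The other two metrics follow from Theorem 2. ∎

These factors grow slowly. The leading term in Corollary 1 exceeds one only when $\mu/\alpha$ is above roughly $1.5\times10^5$. The corollaries therefore do not conflict with the experiments of [1], whose default is $\mu/\alpha=200$.

## 7. Conclusions

We have derived closed-form asymptotics for DBCA in large systems with long setup times. With an ample budget, long deadlines and a load above the legacy capacity, one formula determines the dropping probability, the waiting time and the excess cost. It changes order at critical damping, $\theta^2=4\alpha\mu$, so that neither longer deadlines nor faster setups always help. For shorter deadlines, a second formula covers every budget and legacy capacity.

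We have not obtained error bounds for finite systems, or a version of (13) for a binding budget or buffer. Non-exponential deadlines also remain open.

## References

[1] T. Phung-Duc, Y. Ren, J.-C. Chen and Z.-W. Yu, "Design and analysis of deadline and budget constrained autoscaling (DBCA) algorithm for 5G mobile networks," arXiv:1609.09368, 2016.

[2] Y. Ren, T. Phung-Duc, J.-C. Chen and Z.-W. Yu, "Dynamic auto scaling algorithm (DASA) for 5G mobile networks," *Proc. IEEE GLOBECOM*, 2016.

[3] A. Gandhi, M. Harchol-Balter and I. Adan, "Server farms with setup costs," *Performance Evaluation*, vol. 67, 2010.

[4] A. Gandhi, S. Doroudi, M. Harchol-Balter and A. Scheller-Wolf, "Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward," *Queueing Systems*, vol. 77, 2014.

[5] T. Phung-Duc, "Exact solutions for M/M/c/Setup queues," *Telecommunication Systems*, vol. 64, 2017.

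[6] I. Mitrani, "Service center trade-offs between customer impatience and power consumption," *Performance Evaluation*, vol. 68, 2011.

[7] T. Phung-Duc and K. Kawanishi, "Delay performance of data-center queue with setup policy and abandonment," *Annals of Operations Research*, vol. 293, 2020.

[8] J. Pender and T. Phung-Duc, "A law of large numbers for M/M/c/Delayoff-setup queues with nonstationary arrivals," *Proc. ASMTA*, 2016.

[9] T. Le-Anh and T. Phung-Duc, "Energy-performance tradeoffs in server farms with batch services and setup times," arXiv:2610.04881, 2026.

[10] O. Garnett, A. Mandelbaum and M. Reiman, "Designing a call center with impatient customers," *Manufacturing & Service Operations Management*, vol. 4, 2002.

[11] G. Pang and A. L. Stolyar, "A service system with on-demand agent invitations," *Queueing Systems*, vol. 82, 2016.

[12] J. Williams, M. Harchol-Balter and W. Wang, "The M/M/k with deterministic setup times," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

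[13] J. Williams, W. Wang and M. Harchol-Balter, "An upper bound on the M/M/k queue with deterministic setup times," arXiv:2512.16854, 2025.

[14] J. P. Lehoczky, "Formulas for stopped diffusion processes with stopping times based on the maximum," *Annals of Probability*, vol. 5, 1977.
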